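# How Many Shared Features Does Frozen Lake Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for representation transfer in multitask imitation learning assume that all experts are linear heads on one low-dimensional representation. We ask whether such a representation exists for Frozen Lake with a varying goal. For deterministic lakes with arbitrary holes, we prove that $\mathrm{poly}(1/\varepsilon)$ shared features give an $\varepsilon$-optimal policy for every goal from every start. The number of features depends on neither the size of the lake nor the discount factor. Polynomial dependence is necessary, since some lakes require $\Omega(\varepsilon^{-1/3})$ features. Exactly optimal experts behave differently: on $n\times n$ lakes the worst-case dimension lies between $\Omega(n^{1/3})$ and $O(n)$. In three dimensions, deterministic experts can require $\Omega(n)$ features even at constant accuracy.

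## 1 Introduction

Multitask imitation learning pretrains a representation on several experts, freezes it, and fits a linear head for each new task. Its statistical guarantees (Arora et al., 2020; Chan et al., 2023) begin by assuming that a suitable representation exists. Chan et al. (2023) assume that every expert is deterministic and takes the action with the largest entry of $W_\tau\phi(s)$. Here $\phi(s)\in\mathbb R^D$ sees only the state, and $W_\tau$ sees only the task. One of their benchmarks is Frozen Lake, in which the goal moves from task to task.

It is not clear that the assumption holds there with small $D$. The correct turn at a junction can depend on the whole map, and the policy has no memory in which to store a plan. One-hot features need $n^2$ dimensions on an $n\times n$ lake. Reusing them periodically still costs about the square of the effective horizon.

This paper makes three contributions. (1) We show that near-optimal experts for all goals share a representation of dimension $\mathrm{poly}(1/\varepsilon)$, whatever the map and the horizon, and that polynomial dependence on $1/\varepsilon$ is unavoidable. (2) We show that exactly optimal experts can need a dimension polynomial in the size of the lake, however their ties are broken. (3) We show that the size-free bound fails on three-dimensional grids.

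## 2 Preliminaries

A *lake* is a connected induced subgraph $G=(V,E)$ of the $n\times n$ grid. Its cells are *ice*, and all other cells are *holes*. We write $d$ for the distance in $G$.

The action set is $\mathcal A=\{\text{LEFT},\text{DOWN},\text{RIGHT},\text{UP},\text{STAY}\}$. Moves are deterministic, and a move off the ice leads to an absorbing sink with no reward. There is one task for each goal $g\in V$. In task $g$, any action at $g$ earns reward $1$ and leads to the sink. All other rewards are $0$. For a discount factor $\gamma\in(0,1)$, the optimal value is therefore
$$v_g^*(s)=\gamma^{d(s,g)}.$$
Policies are stationary and Markovian. A policy $\pi$ is *$\varepsilon$-optimal* for $g$ if $v^\pi_g(s)\ge v_g^*(s)-\varepsilon$ for every $s\in V$.

## 3 Shared Representations for Frozen Lake

A representation is a map $\phi:V\to\mathbb R^D$, and a head is a matrix $W\in\mathbb R^{|\mathcal A|\times D}$. The sink is given the features of an arbitrary cell. We use two notions.

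- $\phi$ **realizes** deterministic policies $(\pi_g)_{g\in V}$ if there are heads $W_g$ such that $\pi_g(s)$ is the unique maximizer of $W_g\phi(s)$ for all $s$ and $g$.
- $\phi$ is **$\varepsilon$-sufficient** if, for every $g$, some policy $s\mapsto\mathrm{softmax}(W_g\phi(s))$ is $\varepsilon$-optimal.

The first notion is the form of expert in assumptions 3 and 4 of Chan et al. (2023). Scaling the heads then gives their realizability condition for any $\zeta>0$. Our results follow, and their analysis begins in appendix B.

**Theorem 1** (Dimension Bound for Near-optimal Experts). *There is an absolute constant $C$ such that the following hold for every $\varepsilon\in(0,1/2]$.*

*(a) For every lake and every $\gamma\in(0,1)$, there is an $\varepsilon$-sufficient representation of dimension $D\le\varepsilon^{-C}$. It also realizes deterministic $\varepsilon$-optimal policies for all goals.*

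*(b) For some lake and some $\gamma$, every $\varepsilon$-sufficient representation has $D\ge\varepsilon^{-1/3}/112$.*

**Theorem 2** (Dimension Bound for Optimal Experts). *On every $n\times n$ lake, some family of optimal policies is realized with $D\le160n$. On some $n\times n$ lake, realizing any family of optimal policies requires $D\ge n^{1/3}/48$.*

Thus the shared-representation assumption with bounded $D$ is false for optimal experts, but true for suitably chosen near-optimal ones. The next result shows that planarity matters. It uses the same definitions on a cubic grid with six moves.

**Proposition 1** (Three-dimensional Lakes). *For every $m\ge1$, there are a lake in the cube of side $16m+1$ and a discount factor with the following property. For any $\varepsilon<1/4$, realizing deterministic $\varepsilon$-optimal policies for all goals requires $D>m/16$.*

**Remark 1.** Theorem 1 gives a transfer phase whose cost is independent of the map. Draw $M$ i.i.d. pairs from the discounted occupancy of one of its deterministic experts, and fit any consistent head on the frozen $\phi$. Linear argmax rules induce $M^{O(D)}$ labellings of $M$ states. With probability $1-\delta$, the greedy learner therefore disagrees with the expert on occupancy mass $e=O((D\log M+\log(1/\delta))/M)$. Values lie in $[0,1]$, so charging the first disagreement bounds the loss under the initial distribution by $e/(1-\gamma)$.

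## 4 Conclusion and Future Directions

The worst-case number of shared features for $\varepsilon$-optimal goal reaching on deterministic lakes is $\varepsilon^{-\Theta(1)}$. We have not determined the exponent, and our constant $C$ is very large. For optimal experts, the gap between $n^{1/3}$ and $n$ is also open.

Our construction uses the map and does not control the norms of the heads. It therefore supports dimension-based sample bounds such as remark 1, but not norm-based ones. The lakes in the experiments of Chan et al. (2023) are slippery, which our theorems do not cover. Whether a size-free bound survives a constant slip probability is a natural next question.

## A Related Work

Arora et al. (2020) and Chan et al. (2023) bound the cost of learning a shared representation, taking its existence as given. Laplacian and forward-backward features (Mahadevan and Maggioni, 2007; Touati and Ollivier, 2021) serve many goals by approximating values or occupancies. Our features only need to rank the actions.

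The closest results concern routing. Greedy embeddings deliver messages with a constant number of coordinates, but without a near-optimality guarantee (Papadimitriou and Ratajczak, 2005; Kleinberg, 2007). The planar embeddings reviewed by Herzen et al. (2013) have stretch $3$ with $O(\log^2|V|)$ coordinates. Stretch $1+\varepsilon$ is available from Thorup's (2004) routing scheme and from the constant-size tree covers of Chang et al. (2023). These select a tree for each source and goal, and a Markovian policy cannot remember that selection. Exact planar labels of $\tilde O(|V|^{1/3})$ bits were obtained recently (arXiv:2612.42316), but labelling schemes allow an arbitrary decoder. We know of no earlier size-independent bound for near-optimal memoryless policies with linear heads.

Several of our tools have antecedents. Turning protocols into sign representations goes back to Paturi and Simon (1986), and Hatami et al. (2022) allow equality queries. The reachability lists come from weak colouring numbers (Grohe et al., 2018), which Esperet et al. (2022) use to sketch distances. The random priorities follow Calinescu et al. (2001), and the merging problem resembles cluster aggregation (Busch et al., 2023). The upper bound in theorem 2 adapts separator labels (Gavoille et al., 2004).

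The lower bounds use the counting method of Alon et al. (1985); see also Alon et al. (2016). Obtaining free bits from point-line incidences is a known device, used for example by Fox et al. (2024). We encode those bits in the optimal actions of a small lake.

## B Theoretical Analysis

We prove the upper bounds in two steps. First we turn protocols between a *state player*, who holds $s$, and a *goal player*, who holds $g$, into linear features. Then we design a small protocol whose output is a good action.

**Definition 1** (Max-plus Protocol). A protocol is a finite rooted tree whose leaves are labelled by actions. Each internal node $u$ has real functions $a_{u,i}(s)$ and $b_{u,i}(g)$ for each child $i$. On input $(s,g)$, play moves from $u$ to the first child that maximizes $a_{u,i}(s)+b_{u,i}(g)$. The label of the final leaf is the output $\pi_g(s)$.

**Theorem 3** (From Protocols to Features). *The policies computed by a protocol with $D$ leaves are realized by a representation of dimension $D$.*

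**Theorem 4** (Planar Routing Protocol). *There is an absolute constant $C_0$ with the following property. For every lake, real $R>0$ and integer $q\ge2$, some protocol with at most $q^{C_0}$ leaves computes policies $\pi_g$ that reach $g$ from $s$ within*
$$d(s,g)+C_0\,\frac{R\log q}{q}$$
*steps whenever $d(s,g)\le R$.*

The policy in theorem 4 walks towards a hub shared by $s$ and $g$, then follows a route from a hub to $g$. Testing the hubs or the routes one at a time would create exponentially many leaves. We avoid this in two ways. A constant number of rounds aligns the players' lists of hubs. Random priorities then merge the routes, so that each state needs to inspect only a constant number of trees.

Both planar lower bounds come from one construction.

**Theorem 5** (A Hard Lake). *For every integer $k\ge2$, there are a lake of side at most $8k^3$ and a set of pairs $(s,g)$ with the following properties. Each pair has $d(s,g)\le10k^3$ and a unique optimal action. If a representation and heads make that action the unique largest logit for every such pair, then $D>k/24$.*

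## C Detailed Proofs

### C.1 Useful Definitions and Results

A *clustering* partitions $V$ into connected sets called clusters. Contracting them gives the *cluster graph*, which is planar.

**Fact 1** (Shortcut Partitions; Chang et al., 2024, theorem 1.2). *There is an absolute integer $\kappa\ge1$ such that, for every connected planar graph and real $\Delta>0$, there are a clustering and a choice of shortest paths $\Gamma(u,v)$, closed under subpaths, with two properties.*

1. *Each cluster induces a subgraph of diameter at most $\Delta$.*
2. *The clusters of $u$ and $v$ are joined in the cluster graph by at most $\kappa\lceil d(u,v)/\Delta\rceil$ edges, using only clusters that meet $\Gamma(u,v)$.*

To obtain this form, increase the unit edge weights generically, by less than $1$ in total. Shortest paths become unique, hence closed under subpaths, and they remain shortest in the unweighted graph. Distances grow by at most a factor of $2$, which $\kappa$ absorbs. Apply the cited theorem with parameter $\Delta/\mathrm{diam}$, or use a single cluster if this ratio is at least $1$.

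**Fact 2** (Layered Partitions; Dujmović et al., 2020, theorem 11). *The vertices of a planar graph can be assigned parts and integer layers as follows. Adjacent vertices have layers differing by at most $1$. Each part has at most one vertex per layer. The quotient graph on the parts has treewidth at most $8$.*

**Fact 3** (Warren, 1968). *Any $N$ real polynomials of degree at most $2$ in $p\le N$ variables take at most $(8eN/p)^p$ sign patterns in $\{-,+\}^N$.*

Since $2^u>8eu$ for $u\ge8$, realizing all $2^N$ patterns requires $p>N/8$.

We say that a player *knows* anything determined by its input and the current node. Each of the following operations takes one round.

- **Send.** A player announces one of $K$ messages by giving it score $1$. All other scores are $0$.
- **Locate.** One player holds an integer $x$, and the other holds at most $K$ integers. The second player sorts the numbers $t\pm\frac12$, for $t$ in its list, as $t_1\le\dots\le t_{2K}$, padding with large numbers. Child $i\in\{0,\dots,2K\}$ gets score $ix-\sum_{j\le i}t_j$. The maximizer is $|\{j:t_j<x\}|$. So the list holder learns how $x$ compares with every entry, including equality.

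We give all objects integer names, so that Locate also tests membership in a list. A score of $-\infty$ stands for a sufficiently negative real number.

**Lemma 1** (Tree Test). *Suppose both players know a rooted subtree $T$ of $G$ containing $s$, and the goal player holds at most $K$ directed paths in $T$. In $O(1)$ rounds with $O(K)$ children each, the goal player learns which paths depart from $s$, and by which action.*

*Proof.* Number $T$ in preorder. Degrees are at most $4$, so the numbers split into at most six intervals, each equal to $\{s\}$ or contained in one component of $T-s$. The state player locates the first number of each interval among the path endpoints. It then sends, for each interval, the action leading to it, or that it is $\{s\}$.

A path from $x$ to $x'$ departs from $s$ exactly when $x'\ne s$ and $x$ is outside the component of $T-s$ containing $x'$. It departs by the action leading to that component. $\square$

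### C.2 Proof of Theorem 3

There are finitely many nodes and inputs. After subtracting a tiny multiple of $i$ from each $a_{u,i}$, we may assume that the selected child always wins by at least some $\alpha>0$.

For a leaf $\lambda$ reached by the choices $(u_1,i_1),(u_2,i_2),\dots$, define
$$A_\lambda(s)=\sum_j\eta^j a_{u_j,i_j}(s),\qquad B_\lambda(g)=\sum_j\eta^j b_{u_j,i_j}(g).$$
Compare the leaf reached on $(s,g)$ with any other leaf. If their paths first differ at step $j$, the former has an advantage in $A+B$ of at least $\alpha\eta^j-O(\eta^{j+1})$. For small $\eta>0$, the reached leaf is therefore the unique maximizer of $A_\lambda(s)+B_\lambda(g)$ on every input.

Now set
$$\phi_\lambda(s)=e^{\beta A_\lambda(s)},\qquad W_g(a,\lambda)=\mathbf 1\{\lambda\text{ has label }a\}\,e^{\beta B_\lambda(g)}.$$
For large $\beta$, the term of the reached leaf exceeds the sum of all other terms on every input. Its label is then the unique largest logit. $\square$

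### C.3 Proof of Theorem 4

Set $\Delta=R/q$. Apply fact 1 to $G$ and fact 2 to the cluster graph. Each cluster $c$ gets a part $X(c)$ and a layer $\ell(c)$, and this pair determines $c$. A cell inherits the part and layer of its cluster. Fix a centre $z_c$ in each cluster.

#### Step 1: Reachability lists

Complete the quotient graph on the parts to a chordal graph with cliques of size at most $9$, and take a perfect elimination ordering. Direct each edge towards its later endpoint. Let the parent of a part be its earliest out-neighbour.

The out-neighbours of a part form a clique. We therefore obtain a rooted tree on the parts with the following properties.

- **(P1)** Each part has at most $8$ outgoing arcs, all to proper ancestors. Adjacent parts are joined by an arc.
- **(P2)** If $X\to Y$, then $X'\to Y$ for every $X'\ne Y$ on the tree path from $X$ to $Y$.

A part counts as its own ancestor and descendant, and "higher" means closer to the root. Let $L_r(X)$ be the set of parts reachable from $X$ by at most $r$ arcs.

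**Lemma 2.**

1. *If $Z\in L_r(X)$ and $Y$ lies on the tree path from $X$ to $Z$, then $Z\in L_r(Y)$.*
2. *$|L_r(X)|\le\binom{r+8}{8}$.*
3. *If a walk of at most $r$ edges from $X$ to $Z$ in the quotient graph stays among the descendants of $Z$, then $Z\in L_r(X)$.*
4. *Suppose $L_r(X)\cap L_r(X')\ne\emptyset$. Let $Y$ be the lowest member of $L_r(X)$ that is an ancestor of $X'$, and define $Y'$ symmetrically. Then $Y=Y'$, or the lower of the two has an arc to the higher. The higher one, $Y^+$, satisfies $L_r(X)\cap L_r(X')\subseteq L_r(Y^+)$.*

*Proof.* (1) On a directed path of at most $r$ arcs from $X$ to $Z$, consider the first ancestor of $Y$. If it is $Y$, keep the rest of the path. Otherwise (P2) replaces the arc entering it by an arc from $Y$.

(2) Let $f(w,r)$ be the largest list size in a chain that satisfies (P2) and has out-degrees at most $w$. Then $f(0,r)=f(w,0)=1$. If $X$ has an out-neighbour, let $Y$ be the highest one. By (1), applied after the first arc, the members of $L_r(X)$ at or above $Y$ lie in $L_{r-1}(Y)$. The other members are reached inside the chain from $X$ to just below $Y$. By (P2), every part of that chain spends one arc on $Y$. Hence $f(w,r)\le f(w,r-1)+f(w-1,r)$, which gives the bound.

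(3) We use induction on the length of the walk. Let $X_1$ be its second part, so that $Z\in L_{r-1}(X_1)$. If $X\to X_1$, we are done. Otherwise $X$ lies between $X_1$ and $Z$ in the tree, and (1) applies.

(4) Both $Y$ and $Y'$ are common ancestors of $X$ and $X'$, so they are comparable. Suppose that $Y'$ is strictly higher; the other case is symmetric. Let $N\to Y'$ be the last arc of a shortest directed path from $X'$ to $Y'$. By the choice of $Y'$, the part $N$ is not an ancestor of $X$. So $N$ is strictly below $Y$, and (P2) gives $Y\to Y'$.

Every member of the intersection is at or above both $Y$ and $Y'$. The last claim therefore follows from (1). $\square$

#### Step 2: Hubs and patches

For a cluster $c$, define
$$V_r(c)=\{v\in V:\ X(c)\in L_r(X(v)),\ |\ell(c)-\ell(v)|\le r\}.$$
This set contains $c$. Each cell lies in at most $K(r)=(2r+1)\binom{r+8}{8}$ of these sets.

Let $S\subseteq V$ be connected. Suppose that any two clusters meeting $S$ are joined by at most $r$ edges through clusters meeting $S$. We claim that
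$$S\subseteq V_r(c)\quad\text{for some cluster }c\text{ meeting }S.\tag{1}$$
Choose $c$ meeting $S$ so that $X(c)$ has minimum depth. By (P1), a walk can leave the subtree of $X(c)$ only through a proper ancestor of $X(c)$. So the parts of all clusters meeting $S$ descend from $X(c)$. Lemma 2(3) and the layering now give (1).

From here on, let $r=\kappa q$ and $K=K(r)=q^{O(1)}$. For each cluster $c$ we define two breadth-first trees rooted at $z_c$.

- The *hub tree* $T_c$ is grown in $G[V_r(c)]$ up to depth $(q+1)\Delta$. We write $d_c(v)$ for the depth of $v$, and call $c$ a *hub of $v$* if $v\in T_c$. Each cell has at most $K$ hubs.
- The *patch* of $c$ is grown in $G[V_{2\kappa}(c)]$ up to depth $3\Delta$. Each cell lies in at most $K(2\kappa)=O(1)$ patches.

Every ball of radius $\Delta$ lies in a patch. Indeed, the chosen shortest paths to the centre of the ball stay inside it, so (1) applies with $2\kappa$ in place of $r$. From $z_c$, any cell of the ball is then reached by at most $\Delta$ steps in $c$ and $2\Delta$ steps in the ball.

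Fix a goal $g$. Call a hub $c$ of $g$ *good* if $d_c(g)\le d(z_c,g)+2\Delta$. Define
$$U(s)=\min\{d_c(s)+d_c(g):\ c\text{ is good and }s\in T_c\},$$
with $\min\emptyset=\infty$. Clearly $U(s)\ge d(s,g)$. We claim that
$$d(s,g)\le R\quad\Longrightarrow\quad U(s)\le d(s,g)+2\Delta.\tag{2}$$
By closure under subpaths, (1) applies to $S=\Gamma(s,g)$. Take the resulting cluster $c$ and a cell $x\in c\cap S$. Then $d_c(s)\le\Delta+d(x,s)$ and $d_c(g)\le\Delta+d(x,g)$, both within the depth limit. Since $d(x,g)\le\Delta+d(z_c,g)$, the hub $c$ is good. Adding the two bounds proves (2).

#### Step 3: Routes

The *waste* of a step from $x$ to $x'$ is $1+d(x',g)-d(x,g)\in[0,2]$. A walk from $x$ to $g$ has length $d(x,g)$ plus its total waste.

For each good hub $c$, let $P_c$ be the path from $z_c$ to $g$ in $T_c$. Its waste is at most $2\Delta$. Starting at $z_c$, select every $(\lfloor\Delta\rfloor+1)$-th cell of $P_c$. For each selected cell, choose a patch containing the ball of radius $\Delta$ around it. We say that $P_c$ *marks* these patches. There are at most $q+2$ of them, each meets $P_c$, and together they cover $P_c$.

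Give the paths $P_c$ independent uniform priorities in $[0,1]$. For a marked patch $F$, let $\mathrm{top}(F)$ be the path of highest priority that marks it.

The *route* of a good hub $c$ starts at $z_c$ with current path $P=P_c$. At a cell $x\in P$, it consults a patch $F$ that contains $x$ and is marked by $P$, chosen by a fixed rule.

- If $\mathrm{top}(F)=P$, the route advances one edge along $P$.
- Otherwise it *jumps*. It walks in the tree $F$ to a fixed cell of $\mathrm{top}(F)$, which becomes the current path.

The route ends at its first visit to $g$. It does end, because every jump raises the priority.

To count the jumps of one route, reveal the priority of $P_c$ first. Whenever a patch is consulted, reveal one by one the unseen priorities of the paths that mark it. After each consultation and any resulting jump, the current path has the highest revealed priority. So every jump requires a new record in the revealed sequence.

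This sequence is i.i.d., because the next path to be revealed depends only on earlier values. Pad it to length $K$. Its number of records $N_c$ is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1K$. Therefore
$$\mathbb E\sum_c2^{N_c}\le K\prod_{i=1}^K\Big(1+\frac1i\Big)=K(K+1).$$
Fix distinct priorities for which every $N_c$ is at most $J:=\log_2(K(K+1))=O(\log q)$.

Each route now consists of fewer than $J$ jumps and at most $J$ subpaths of the paths $P_c$. We call these pieces its *legs*. A jump has length at most $6\Delta$, hence waste at most $12\Delta$. Any other leg has waste at most $2\Delta$. Consequently,
$$\text{every suffix of every route has waste at most }14J\Delta.\tag{3}$$

#### Step 4: The policy

At a cell $s\ne g$, the policy obeys the first rule that applies.

1. If a route visits $s$, take the next step of a visit with the smallest remaining route length.
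2. If $U(s)<\infty$, move to the parent of $s$ in $T_c$, for a hub $c$ attaining $U(s)$.

In all other cases the action is arbitrary. The parent in rule 2 exists, because the centre of every good hub lies on a route.

Let $d(s,g)\le R$. Each use of rule 2 lowers $U$ by at least $1$. So after some number $j$ of steps, the agent is at a cell $s'$ that equals $g$ or lies on a route, and
$$j+d(s',g)\le j+U(s')\le U(s)\le d(s,g)+2\Delta.$$
From then on rule 1 applies, and each step lowers the smallest remaining route length by at least $1$. By (3), the agent needs at most $d(s',g)+14J\Delta$ further steps. The total is at most $d(s,g)+16J\Delta$, as required.

#### Step 5: The protocol

We implement both rules in $O(1)$ rounds with $q^{O(1)}$ children each. This gives $q^{O(1)}$ leaves.

*Rule 1.* The state player has $O(1)$ patches $F$ containing $s$. It locates each one in the goal player's list of at most $K(q+2)$ marked patches. If $F$ is marked, both players now know $F$, and the goal player knows the hub $c$ with $\mathrm{top}(F)=P_c$. The goal player locates $c$ among the hubs of $s$. If it is present, both players know $T_c$.

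This identifies $O(1)$ trees. Every departure of a route from $s$ belongs to a leg in one of them. Indeed, a jump through $s$ lies in a marked patch containing $s$. A step from $s$ along $P_c$ is taken only if some marked patch containing $s$ has top $P_c$.

Split each leg into a part directed towards the root of its tree and a part directed away from it. There are $O(KJ)$ such pieces. Applying lemma 1 in each identified tree, the goal player learns all pieces that depart from $s$, with their actions. It announces whether there are any.

On such a piece in a tree $T$, the remaining route length from $s$ is $b\pm\mathrm{depth}_T(s)$. The sign is given by the direction, and the goal player knows $b$. For each tree and direction, it keeps a piece with the smallest $b$.

One more node has a child for each tree and direction. The two scores are $\mp\mathrm{depth}_T(s)$ and $-b$, with $-\infty$ in place of $-b$ when there is no piece. This node selects the smallest remaining length, and the goal player sends the action.

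*Rule 2.* Put $X=X(s)$ and $X'=X(g)$. In a preorder numbering of the tree of parts, each subtree is an interval. The goal player locates the number of $X'$ among the interval endpoints of the members of $L_r(X)$. The state player thereby learns the part $Y$ of lemma 2(4). Symmetrically, the goal player learns $Y'$.

They compare the depths of $Y$ and $Y'$ using Locate. The holder of the higher part then locates it in the list formed by the other part and its out-neighbours. If $U(s)<\infty$, lemma 2(4) shows that these steps succeed and that both players know $Y^+$. If a step fails, they output STAY.

The next node has one child for each *slot*. A slot is a member of $L_r(Y^+)$, indexed by its position in that list, together with a residue modulo $4r+1$. A hub $c$ occupies the slot $(X(c),\ \ell(c)\bmod(4r+1))$ if this slot exists. By lemma 2(4), every common hub occupies a slot. Each player has at most one hub per slot.

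The state player scores $-d_c(s)$ for its hub $c$ in the slot. The goal player scores $-d_{c'}(g)$ for its good hub $c'$ in the slot. A missing hub scores $-\infty$.

Suppose $U(s)<\infty$. Then the players have a common hub, so $|\ell(s)-\ell(g)|\le2r$. Hubs $c,c'$ offered for the same slot thus satisfy $|\ell(c)-\ell(c')|\le4r$. They have the same part and the same layer, so $c=c'$. The node therefore selects a hub attaining $U(s)$, and the state player sends the move to its parent. $\square$

### C.4 Proof of Theorem 5

**Orders.** Consider the $m=k^3$ lines $\lambda=(a,b)$ with $a\in[k]$ and $b\in[k^2]$. The height of $\lambda$ at $x\in[k]$ is $ax+b\in[2k^2]$. Choose arbitrary bits $\xi(\lambda,x)\in\{0,1\}$. There are $k^4$ of them.

Let $\prec_x$ order the lines lexicographically by $(ax+b,\ \xi(\lambda,x),\ a)$. The height difference of two lines is a nonzero affine function of $x$. Hence each pair changes order at most once along $\prec_1,\dots,\prec_k$.

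A pair changes order between $x$ and $x+1$ only if its heights at $x$ differ by at most $k-1$. At most $k$ lines share a height, so each line changes position by at most $2k^2-k$.

We pass from $\prec_x$ to $\prec_{x+1}$ by odd-even transposition sort. Each round swaps disjoint adjacent inverted pairs, and $N$ rounds sort $N$ items (Knuth, 1998). Here $4k^2$ rounds suffice. To see this, fix $j$, and label a line $0$ if its final position is at most $j$ and $1$ otherwise. The labels are already correct outside a window of at most $4k^2-2k$ positions, and those outside labels never change. The window is sorted within $4k^2$ rounds, allowing one round for parity. Since this holds for every $j$, the whole order is sorted.

We obtain orders at times $t=0,\dots,t_{\max}$, where $t_{\max}=4k^2(k-1)$. They include every $\prec_x$, and each pair of lines swaps at most once. Let $I(t,j)$ be the set of the first $j$ lines at time $t$, for $0\le j\le m$.

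**The lake.** The ice consists of

- all cells $(2t,y)$ with $0\le t\le t_{\max}$ and $0\le y\le2m$, and
- the *links* $(2t+1,2j)$ with $t<t_{\max}$ and $I(t,j)=I(t+1,j)$.

The lake is connected through its bottom row and fits in a square of side $8k^3$. We claim that, for $t\le t'$,
$$d\big((2t,2j),(2t',2j')\big)=2(t'-t)+2\,|I(t,j)\,\triangle\,I(t',j')|.\tag{4}$$
Crossing a link preserves $I$, and a vertical double step changes $I$ by one line. This proves the lower bound.

For the upper bound, write $I'=I(t',j')$ and use induction on the right side of (4). If $t=t'$, walk vertically. If $t<t'$ and the link $(2t+1,2j)$ exists, cross it.

Otherwise, the lines $\lambda$ and $\mu$ in positions $j$ and $j+1$ swap in this round. They never swap back, so $\mu$ precedes $\lambda$ at time $t'$. Hence $\lambda\notin I'$ or $\mu\in I'$. In the first case move down two cells, and in the second move up two cells. Either move shrinks the symmetric difference by one. This proves (4).

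**The pairs.** If $\lambda$ has position $j$ at time $0$, let $s_\lambda=(0,2j-1)$. Its only ice neighbours are $(0,2j)$ and $(0,2j-2)$, whose sets differ exactly by $\lambda$. Consider a goal whose set is $I'$. By (4), the unique optimal action at $s_\lambda$ is UP if $\lambda\in I'$ and DOWN otherwise.

For $x\in[k]$ and $y\in[2k^2]$, take the column at which the order is $\prec_x$. Let $g_{x,y}$ be the cell of that column whose set consists of the lines with $(ax+b,\xi(\lambda,x))\le(y,0)$ lexicographically. Our pairs are $(s_\lambda,g_{x,ax+b})$ for $\lambda=(a,b)$ and $x\in[k]$. Their distances are at most $2t_{\max}+2m+1\le10k^3$. The optimal action is UP exactly when $\xi(\lambda,x)=0$.

**Counting.** Suppose dimension $D$ suffices for every choice of $\xi$. Let $w_{x,y}$ be the UP row minus the DOWN row of the head for $g_{x,y}$. Then the $k^4$ quadratic polynomials $\langle w_{x,ax+b},\phi(s_\lambda)\rangle$ take every sign pattern. They have $3k^3D$ variables. Fact 3 gives $3k^3D>k^4/8$, so some choice of $\xi$ requires $D>k/24$. $\square$

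### C.5 Proof of Proposition 1

Let $\Lambda=16m$ and $\xi\in\{\pm1\}^{m\times m}$. For $i,j\in[m]$, place ice on

- the rows $\{(x,4i\pm1,0):0\le x\le2m\}$, joined by the cell $s_i=(0,4i,0)$;
- the corridors $\{(2j,y,\Lambda):0\le y\le4m+1\}$, with $g_j=(2j,0,\Lambda)$;
- the ladders $\{(2j,4i+\xi_{ij},z):0\le z\le\Lambda\}$.

The lake is connected, and $d(s_i,g_j)\le\Lambda+6m+2\le24m$.

A deterministic stationary policy that reaches its goal never revisits a cell. Suppose its first move from $s_i$ enters row $4i-\xi_{ij}$. That row has no ladder to corridor $j$, and the policy cannot return through $s_i$. It must traverse at least three ladders, which takes at least $48m$ steps.

Choose $\gamma$ with $\gamma^{24m}=1/2$. Any first action other than entering row $4i+\xi_{ij}$ then loses at least $1/4$. So for $\varepsilon<1/4$, the difference between the logits of the two rows has sign $\xi_{ij}$. As $\xi$ varies, $m^2$ quadratic polynomials in $2mD$ variables must take every sign pattern. By fact 3, some $\xi$ requires $D>m/16$. $\square$

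### C.6 Proof of Theorem 2

**Upper bound.** The case $n=1$ is trivial. Otherwise, pad the grid with holes until its side $n'<2n$ is a power of two. Halve it recursively, alternating the axes. At each level $l\ge1$, a cell has a box and a bit saying which half of the previous box this is. The *border* of a box is the set of cells in its outer rows and columns. Taking one box per level, the border sizes sum to at most
$$2n'\sum_{l\ge1}\big(2^{-\lceil l/2\rceil}+2^{-\lfloor l/2\rfloor}\big)=10n'.$$

The root of the protocol has a child $(l,b,j)$ for each level $l$, bit $b$ and border position $j$. Let $p$ be the $j$-th border cell of the sibling of the level-$l$ box of $s$. Let $p'$ be the $j$-th border cell of the level-$l$ box of $g$.

- The state player scores $-2|V|\,l-d(s,p)$ if its level-$l$ bit is $b$ and $p$ is ice.
- The goal player scores $-d(p',g)$ if its level-$l$ bit is $1-b$ and $p'$ is ice.

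All other scores are $-\infty$.

For $s\ne g$, consider the first level at which their bits differ. Earlier levels have no finite total score. At this level $p=p'$, and a shortest path from $s$ to $g$ meets the border of the box of $g$. Later levels lose because of the term $-2|V|\,l$.

The winning child therefore names a cell $p\ne s$ with $d(s,p)+d(p,g)=d(s,g)$. The state player sends the first move of a shortest path to $p$, which is an optimal action. There are at most $2\cdot10n'\cdot4\le160n$ leaves, and theorem 3 applies.

**Lower bound.** Let $k=\lfloor n^{1/3}/2\rfloor$. If $k<2$, the claim is trivial. Otherwise the lake of theorem 5 fits in the $n\times n$ grid and forces $24D\ge k+1\ge n^{1/3}/2$. $\square$

### C.7 Proof of Theorem 1

**(a)** Let $h=1/\ln(1/\gamma)$ and $R=h\ln(2/\varepsilon)$. Choose an integer $q\ge2$ of order $\varepsilon^{-1}\log^2(2/\varepsilon)$ such that $C_0R(\log q)/q\le\varepsilon h/2$. The factor $h$ cancels, so $q$ depends only on $\varepsilon$.

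Take the policies of theorem 4. If $d(s,g)>R$, then $v_g^*(s)\le\varepsilon/2$. If $d(s,g)\le R$, the loss is at most
$$1-\gamma^{\varepsilon h/2}=1-e^{-\varepsilon/2}\le\varepsilon/2.$$
So the policies are $\varepsilon/2$-optimal. By theorem 3, they are realized in dimension at most $q^{C_0}\le\varepsilon^{-C}$.

As the heads are scaled up, the softmax policies converge to these deterministic policies. Values in a finite discounted MDP are continuous in the policy. The representation is therefore $\varepsilon$-sufficient.

**(b)** Let $k=\lfloor(100\varepsilon)^{-1/3}\rfloor$. If $k<2$, the claim is trivial. Otherwise take the lake of theorem 5 and $\gamma=1-1/(20k^3)$. Each of its pairs has $\gamma^{d(s,g)}\ge1/2$.

A non-optimal first action has value at most $\gamma^{d(s,g)+1}$. A policy that gives the optimal action probability at most $1/2$ therefore loses at least
$$\tfrac12\,\gamma^{d(s,g)}(1-\gamma)\ge\frac1{80k^3}>\varepsilon.$$
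So an $\varepsilon$-optimal softmax policy makes the optimal action the unique largest logit at every pair. Theorem 5 gives $24D\ge k+1\ge(100\varepsilon)^{-1/3}$, and hence $D\ge\varepsilon^{-1/3}/112$. $\square$
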